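# Transfer of Convergence Rates by Joint Total Variation in Vector Valued Inverse Problems with Piecewise Constant Solutions and an Application to Color Image Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider inverse problems for a piecewise constant, vector valued function whose channels are observed with very different quality. The penalty is the joint total variation, i.e. the joint sparsity measure of the gradient. We prove that this coupling passes the convergence rate of the well observed channels on to the others, of which only injectivity is required. No source condition is assumed.

For disjoint smooth edges, it suffices that the data are injective on distributions and that every edge point is microlocally visible in one channel which jumps there. By contrast, an infinitely smoothed channel generically admits no Hölder rate from its own data.

We also treat planar color images with corners and junctions whose gray levels are observed and jump across all edges. Here the transfer is governed by an explicit angle condition of capillary type. If it holds, every injective linear color measurement gives the $L_2$ error $O(\delta\sqrt{\log(1/\delta)})$. If it is strictly violated, Hölder stability fails for every infinitely smoothing color measurement. With a large weight on the gray channel the condition always holds, and one color fragment per region is enough.

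**MSC:** 47A52, 49Q20, 65J20, 94A08

**Keywords:** ill-posed problems, vector valued solutions, joint sparsity, total variation, convergence rates, visible singularities, color image inpainting

## 1 Introduction

Let $T(x)=y$ be an ill-posed operator equation for a function $x:\Omega\to\mathbb R^n$, and suppose that we know $y^\delta$ with $\|y^\delta-y\|\le\delta$. In many applications the $n$ channels of $x$ share their edges but are measured with very different accuracy. A typical case is a damaged painting of which a sharp gray level photograph and a few colored fragments survive.

Following the work of Daubechies, Defrise and De Mol [5] on sparsity constraints, penalties that couple the channels were analyzed by Fornasier and Rauhut [14] for linear problems and by Teschke and Ramlau [23] for nonlinear ones. The latter paper proves convergence without rates. It restores colors by means of a jointly sparse wavelet expansion, which stands in for a vector valued BV penalty (compare [13]). We work with the BV penalty itself,

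$$J_\alpha(x)=\|y^\delta-T(x)\|^2+2\alpha\Psi(x),\qquad \Psi(x)=|Dx|(\Omega),\tag{1.1}$$

where the matrix valued measure $Dx$ is measured in the Frobenius norm.

The purpose of coupling is that a well observed channel should help a badly observed one. There is ample numerical evidence that it does [4, 8, 14], but the theory says much less. In finite dimensions, a benefit is known for random signals [9]. Holler, Huber and Knoll [16] obtain Bregman rates for coupled penalties. As in [2, 15], they assume a source condition, which now concerns all channels and so leaves open whether coupling has gained anything. Even for scalar total variation, De Castro, Duval and Petit [6] describe the search for sufficient conditions for identifiability as mostly open. Holler and Wirth [17] verify a source condition for an anisotropic penalty, axis-parallel edges and Fourier data, and obtain the $L_1$ rate $\delta^{1/2}$ in our normalization. Closest to our application is the work of Fonseca, Leoni, Maggi and Morini [12]. They use calibrations to reconstruct piecewise constant color images from exact gray levels and exact, uniformly distributed fragments.

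Our main result is that, for a piecewise constant solution $x^\dagger$, the best observation of each edge sets the rate for all channels. We prove this in two settings.

* *Disjoint smooth edges in any dimension* (Theorems 4 and 7). Let the data be linear and injective on distributions. Suppose that at each edge point some channel jumps and is observed in the normal direction with a loss of $a$ derivatives. This channel may change from point to point. Then all channels converge in $L_1$ at an explicit rate $\omega_a(\delta)$, which equals $\delta$ for $a<1/2$. Observing every channel in every direction with the same loss would not improve the underlying stability estimate, except possibly for $a=3/2$.
* *Planar images with corners and junctions*, with noisy gray levels that jump across every edge (Theorems 10 and 11, Corollary 12). We find an explicit inequality between the angles and the color contrasts. It yields an almost linear $L_2$ rate for every injective linear color measurement. The reverse strict inequality excludes Hölder stability for every infinitely smoothing one.

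Both results extend to nonlinear operators under the conditions given in Sections 5 and 6. The constants depend on $x^\dagger$ and the operators and are not explicit. To our knowledge, neither the transfer of rates nor the angle criterion has been proved before.

Several ideas are borrowed. Visibility of singularities goes back to Quinto [21], and complementary visibility was used to design joint reconstructions in [24]. The excess in Section 3 is the relative entropy known from interface evolution [10]. The passage from injectivity to a linear rate by density is modeled on the $\ell_1$ theory [11].

Section 2 fixes the setting. Section 3 contains the stability estimate for smooth edges, and Section 4 examines its sharpness. Convergence rates follow in Section 5. In Section 6 we turn to color image inpainting, where we also show that the wavelet substitute does not share these properties.

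## 2 Setup of the Problem

### 2.1 Solutions with Common Edges

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $X=L_2(\Omega;\mathbb R^n)$, and $Y$ a Hilbert space. Norms without index are those of $L_2$ or $Y$. Functions on $\Omega$ are extended by zero, and $H^s=H^s(\mathbb R^d)$.

In Sections 2–5, $K\subset\Omega$ is a nonempty compact $C^\infty$ hypersurface without boundary, not necessarily connected, with unit normal $\nu$. The solution $x^\dagger$ is constant on each component of $\Omega\setminus K$. Its jump $[x^\dagger]$ in the direction $\nu$ vanishes nowhere on $K$, and we put $e=[x^\dagger]/|[x^\dagger]|$. For $x\in X$ with $\Psi(x)<\infty$ we always write

$$u=x-x^\dagger,\qquad \Delta\Psi=\Psi(x)-\Psi(x^\dagger).$$

Constants $C,c>0$ never depend on $x$, on $\delta$, or on the small parameter $b$ used below.

### 2.2 Injectivity and Visibility

Let $A:X\to Y$ be bounded and linear. It stands for $T$ or its linearization. Injectivity on distributions means the following.

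**(I)** If $u_i\in X$, $u_i\to u$ in some $H^{-k}$ and $Au_i\to0$, then $u=0$.

The stably observed part of the solution is described by a number $a\ge0$, vectors $\eta_1,\dots,\eta_m\in\mathbb R^n$, and classical pseudodifferential operators $P_1,\dots,P_m$ of order zero. These have compactly supported kernels and principal symbols $p_j(t,\xi)$ that are even in $\xi$. We assume that, for every $k$,

$$\sum_j\|P_j(\eta_j\cdot v)\|_{H^{-a}}\le C_k\big(\|Av\|+\|v\|_{H^{-k}}\big),\qquad v\in X.\tag{2.1}$$

The jump at $\sigma\in K$ is called *visible in the direction* $\xi\neq0$ if $(\eta_j\cdot e(\sigma))\,p_j(\sigma,\xi)\ne0$ for some $j$. We consider two conditions.

**(V1)** For each $\sigma\in K$ and each tangent vector $\xi'\neq0$ at $\sigma$, the jump is visible in some direction $\xi'+\lambda\nu(\sigma)$, $\lambda\in\mathbb R$.

**(V2)** For each $\sigma\in K$, the jump is visible in the direction $\nu(\sigma)$.

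Taking $\lambda$ large shows that (V2) implies (V1). Here are two examples.

* *Sharp gray levels, blurred colors.* Let $Av=(\eta\cdot v,Bv)$, where $B$ is a Gaussian blur or the Fourier transform restricted to a small ball. Then (I) holds, (2.1) holds with $a=0$ and a cutoff function $P_1$, and (V2) means $\eta\cdot e\neq0$ on $K$.
* *Complementary limited angles.* Let $d=2$, let the $\eta_j$ span $\mathbb R^n$, and let $A$ collect the Radon transforms of $\eta_j\cdot v$ for normal directions in nonempty open arcs $\Theta_j$. The Fourier slice theorem gives (2.1) with $a=1/2$. Together with the analyticity of Fourier transforms it also gives (I). Condition (V2) holds if each $\nu(\sigma)$ lies in $\pm\Theta_j$ for some $j$ with $\eta_j\cdot e(\sigma)\ne0$.

The rates are expressed by the following function on $[0,1]$:

$$\omega_a(\tau)=\begin{cases}\tau,&a<1/2,\\ \tau\sqrt{1+|\log\tau|},&a=1/2,\\ \tau^{2/(2a+1)},&1/2<a<3/2,\\ \tau^{1/2},&a\ge3/2.\end{cases}$$

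## 3 Stability Estimate for Smooth Edges

We first show that, up to an error controlled by the penalty, the vector valued function $u$ is a layer $e\,h\,\delta_K$ with one *scalar* density $h$. This is the effect of coupling: any channel that determines $h$ does so for all channels.

Fix $r\in(0,1]$ so small that $(\sigma,s)\mapsto\sigma+s\nu(\sigma)$ maps $K\times[-3r,3r]$ diffeomorphically into $\Omega$. Let $U=\{|s|<2r\}$, and extend $e$ and $\nu$ to $U$ independently of $s$. The volume element is $\mu(\sigma,s)\,d\sigma\,ds$, with $\mu$ smooth, positive and equal to one on $K$. For $\mathbb R^n$-valued $W$ we have $\operatorname{div}(W\otimes\nu)=\mu^{-1}\partial_s(\mu W)$.

Let $\chi\in C_c^\infty(-2r,2r)$ be even, nonincreasing in $|s|$, and equal to one on $[-r,r]$. Put

$$\zeta(s)=\chi(s)\Big(1-\frac{s^2}{4r^2}\Big),\qquad Z=\zeta\,e\otimes\nu .$$

The set $\Omega'=\{t\in\Omega:\operatorname{dist}(t,K)>r\}$ consists of finitely many Lipschitz domains. In each of them choose a test function $\varphi_i$ with integral one. With $G=Dx/|Dx|$, define the excess

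$$E=\int_\Omega(1-Z:G)\,d|Dx|+\sum_i\Big|\int\varphi_iu\Big|.$$

**Lemma 1** *For every $k$,*

$$\|u\|_{L_1(\Omega')}+\int_U\big(s^2+|G-e\otimes\nu|^2\big)\,d|Dx|\le CE,\tag{3.1}$$

$$E\le\Delta\Psi+C_k\|u\|_{H^{-k}}.\tag{3.2}$$

*Proof.* In $U$ we have $1-Z:G=(1-\zeta)+\frac\zeta2|G-e\otimes\nu|^2$. This is at least $s^2/(4r^2)$ and at least $\frac14|G-e\otimes\nu|^2$. Outside $U$ the integrand equals one. Hence $E$ controls the integral in (3.1) as well as $|Dx|(\Omega')=|Du|(\Omega')$, and Poincaré's inequality completes (3.1).

Since $\int Z:Dx^\dagger=\Psi(x^\dagger)$, the first term of $E$ equals $\Delta\Psi+\langle\operatorname{div}Z,u\rangle$. As $\operatorname{div}Z$ and the $\varphi_i$ are test functions, (3.2) follows. □

For $w\in C_c^\infty(\mathbb R^d;\mathbb R^n)$ we set

$$W(\sigma,s)=\frac{\chi(s)}{\mu(\sigma,s)}\int_0^s(\mu w)(\sigma,s')\,ds'.$$

We also abbreviate $I=\int_U|s|\,d|Dx|$.

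**Lemma 2** *We have*

$$\Big|\langle w,u\rangle+\int_Ue\cdot W\,d|Dx|\Big|\le C\|w\|_\infty E,\tag{3.3}$$

$$\|u\|_{L_1}\le C(E+I),\qquad I\le C\sqrt{E\,\Psi(x)}.\tag{3.4}$$

*Moreover, the function $h(\sigma)=\int\chi\,(e\cdot u)\,\mu\,ds$ in $L_2(K)$ satisfies*

$$\|u-e\,h\,\delta_K\|_{H^{-k}}\le CE\qquad\text{for }k>d/2+1.\tag{3.5}$$

*Proof.* The function $w-\operatorname{div}(W\otimes\nu)$ vanishes for $|s|\le r$ and is bounded by $C\|w\|_\infty$. By (3.1), its product with $u$ has integral at most $C\|w\|_\infty E$ in modulus. Since $W=0$ on $K$,

$$-\langle\operatorname{div}(W\otimes\nu),u\rangle=\int_Ue\cdot W\,d|Dx|+\int_U(W\otimes\nu):(G-e\otimes\nu)\,d|Dx|.$$

Now $|W|\le C\|w\|_\infty|s|$, so (3.1) bounds the last integral. This proves (3.3).

The supremum over $\|w\|_\infty\le1$ gives the first part of (3.4). The second is the Cauchy–Schwarz inequality, as in [17, Lemma 5].

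Finally, $\langle w,u-eh\delta_K\rangle=\langle\tilde w,u\rangle$ with $\tilde w=w-\chi(s)\,(e\cdot w(\sigma,0))\,e$. Since $e\cdot\tilde w=0$ on $K$, the associated function $\tilde W$ satisfies $|e\cdot\tilde W|\le C\|w\|_{C^1}s^2$. By (3.3) and (3.1), $|\langle\tilde w,u\rangle|\le C\|w\|_{C^1}E$. The embedding $H^k\subset C^1$ yields (3.5). □

We use two standard facts on pseudodifferential operators.

**(F1)** If $Q$ is classical of order $\ell<-1$ with principal symbol $q$, then $h\mapsto Q(h\delta_K)|_K$ is classical of order $\ell+1$ on $K$. Its principal symbol is $\frac1{2\pi}\int q(\sigma,\xi'+\lambda\nu)\,d\lambda$; see [22, Chapter 7, §11].

**(F2)** Consider a family of functions supported in a compact set $\Sigma\subset\overline U$ whose $\sigma$-derivatives of each order are bounded in one fixed Sobolev space. A properly supported operator that is smoothing in a conic neighborhood of $\{(t,\pm\nu(t)):t\in\Sigma\}$ maps this family to a bounded subset of every $H^k$. Indeed, in the coordinates $(\sigma,s)$ the Fourier transforms decay rapidly, and uniformly, outside each cone around the normal axis; see [18, §18.1].

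**Lemma 3** *Assume (2.1) and (V1), and let $k>\max\{a,d/2+1\}$ be an integer. Then*

$$\|u\|_{H^{-k}}\le C\big(E+\|Au\|+\|u\|_{H^{-k-1}}\big).$$

*Proof.* Put $v=eh\delta_K$ and apply (F1) to $P_j^*(1-\Delta)^{-k}P_j$. We obtain $\sum_j\|P_j(\eta_j\cdot v)\|_{H^{-k}}^2=\langle Bh,h\rangle$, where $B$ has order $1-2k$ and principal symbol

$$\frac1{2\pi}\sum_j(\eta_j\cdot e)^2\int\frac{|p_j(\sigma,\xi'+\lambda\nu)|^2}{|\xi'+\lambda\nu|^{2k}}\,d\lambda.$$

By (V1) this symbol is positive. By the trace theorem and duality, $\|v\|_{H^{-\ell}}$ is equivalent to $\|h\|_{H^{1/2-\ell}(K)}$ for $\ell>1/2$. Gårding's inequality therefore gives

$$\|v\|_{H^{-k}}\le C\sum_j\|P_j(\eta_j\cdot v)\|_{H^{-k}}+C\|v\|_{H^{-k-1}}.$$

By (3.5) we may replace $v$ by $u$ at the cost $CE$. Now apply (2.1). □

**Theorem 4** *Let $x^\dagger$ be as in Section 2.1, and assume (I), (2.1) and (V1). There are constants $C_0,C$ such that, for every $x\in X$ with $\Psi(x)<\infty$, the number*

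$$\tau=\Psi(x)-\Psi(x^\dagger)+C_0\|A(x-x^\dagger)\|$$

*is nonnegative. If $\tau\le1$, then $\|x-x^\dagger\|_{L_1}\le C\tau^{1/2}$. If in addition (V2) holds, then*

$$\|x-x^\dagger\|_{L_1}\le C\,\omega_a(\tau).\tag{3.6}$$

*Proof.* Fix $k$ as in Lemma 3. For each $\varepsilon>0$ there is $C_\varepsilon$ with

$$\|v\|_{H^{-k-1}}\le\varepsilon\|v\|_{H^{-k}}+C_\varepsilon\|Av\|,\qquad v\in X.$$

Otherwise some sequence would be bounded in $H^{-k}$, have norm one in $H^{-k-1}$ and satisfy $Av_i\to0$. By Rellich's theorem this contradicts (I).

Lemma 3 and (3.2) give

$$E+\|u\|_{H^{-k}}\le C_1\Delta\Psi+C\big(\|Au\|+\|u\|_{H^{-k-1}}\big).$$

We absorb the last term and obtain, for $C_0$ large,

$$E+\|u\|_{H^{-k}}+\|Au\|\le2C_1\tau.\tag{3.7}$$

In particular $\tau\ge0$, and $\tau=0$ forces $u=0$. If $\tau\le1$, then $\Psi(x)\le\Psi(x^\dagger)+1$, and (3.4) gives the first estimate.

Now assume (V2). Choose a smooth partition of unity $\{\rho_j\}$ on $K$ such that $(\eta_j\cdot e)\,p_j(\sigma,\nu)\ne0$ on $\operatorname{supp}\rho_j$. Indices with $\rho_j=0$ are omitted. We may suppose that $r$ was chosen so small that $p_j(t,\pm\nu(t))\neq0$ on $\Sigma_j=\operatorname{supp}\rho_j\times[-2r,2r]$.

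Let $S$ be smooth, odd and nondecreasing, with $S=1$ on $[1,\infty)$. For $0<b\le r$ put

$$f_{j,b}=\frac{\rho_j(\sigma)}{\eta_j\cdot e}\,\chi(s)S(s/b),\qquad w=\sum_jf_{j,b}\,\eta_j.$$

Then $\|w\|_\infty\le C$ and $e\cdot w=\chi(s)S(s/b)$. Hence $e\cdot W\ge0$ in $U$, and $e\cdot W\ge c(|s|-b)$ for $|s|\le r$. For $|s|>r$ we use $|s|\le s^2/r$. Thus (3.1) and (3.3) give

$$I\le C\big(b+E+|\langle w,u\rangle|\big).\tag{3.8}$$

The Fourier transform of $\chi(s)S(s/b)$ is bounded by $C_N(1+|\lambda|)^{-1}(1+b|\lambda|)^{-N}$ for every $N$. Therefore $\|f_{j,b}\|_{H^a}\le C\kappa(b)$, where

$$\kappa(b)=1\ \ (a<\tfrac12),\qquad \kappa(b)=\sqrt{1+|\log b|}\ \ (a=\tfrac12),\qquad\kappa(b)=b^{1/2-a}\ \ (a>\tfrac12).$$

A microlocal parametrix gives $\mathrm{Id}=P_j^*Q_j+R_j$, with $Q_j$ properly supported of order zero and $R_j$ smoothing near the normal directions over $\Sigma_j$. By (F2), $\|R_jf_{j,b}\|_{H^k}\le C$. With (2.1) and (3.7),

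$$|\langle f_{j,b},\eta_j\cdot u\rangle|\le\|Q_jf_{j,b}\|_{H^a}\|P_j(\eta_j\cdot u)\|_{H^{-a}}+C\|u\|_{H^{-k}}\le C\kappa(b)\tau.$$

By (3.4) and (3.8), $\|u\|_{L_1}\le C(b+\kappa(b)\tau)$. Take $b=r\tau$ for $a\le1/2$ and $b=r\tau^{2/(2a+1)}$ for $1/2<a<3/2$. For $a\ge3/2$, (3.6) is the first estimate. □

The inequality $\tau\ge0$ says that $x^\dagger$ minimizes $\Psi+C_0\|A(\cdot-x^\dagger)\|$. Hence $\partial\Psi(x^\dagger)$ meets the range of $A^*$. The source condition for the coupled problem is thus a consequence of our assumptions.

## 4 Sharpness of the Estimate

Theorem 4 bounds the modulus

$$\mathcal M(\delta)=\sup\{\|x-x^\dagger\|_{L_1}:\ \Psi(x)\le\Psi(x^\dagger),\ \|A(x-x^\dagger)\|\le\delta\}.$$

We show that complete data of the same order would not improve the bound, and that the normal direction in (V2) matters.

**Proposition 5** *For small $\delta$ the following hold.*

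*(i) If $\|Av\|\le C\|v\|_{H^{-a}}$ on $X$ and $a\ne3/2$, then $\mathcal M(\delta)\ge c\,\omega_a(\delta)$.*

*(ii) Let $\sigma_0\in K$, and let $Q$ be a properly supported pseudodifferential operator that is smoothing near $(\sigma_0,\pm\nu(\sigma_0))$. If $\|A(e(\sigma_0)f)\|\le\|Qf\|+C\|f\|_{H^{-2}}$ for scalar $f$ supported near $\sigma_0$, then $\mathcal M(\delta)\ge c\,\delta^{1/2}$.*

*Proof.* We blur the edge. Let $\rho\in C^\infty(K)$, $0\le\rho\le1$, $\rho\not\equiv0$, and put

$$f_b=-\tfrac12\rho(\sigma)\operatorname{sgn}(s)\,(1-|s|/b)_+.$$

The function $x^\dagger+[x^\dagger]f_b$ has the jump $(1-\rho)[x^\dagger]$ on $K$. Since $|\nabla\rho|^2\le C\rho$, we have $|\nabla f_b|\le\rho/(2b)+Cb$ for $0<|s|<b$. Moreover $\int_{-b}^b\mu\,ds=2b+O(b^3)$. Hence $\Psi$ increases by at most $Cb^2$, and for a suitable $C'$,

$$x_b=(1-C'b^2)\big(x^\dagger+[x^\dagger]f_b\big)$$

satisfies $\Psi(x_b)\le\Psi(x^\dagger)$ and $\|x_b-x^\dagger\|_{L_1}\ge cb$.

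The Fourier transform of $f_b$ in $s$ is bounded by $C\min\{b^2|\lambda|,|\lambda|^{-1}\}$. So $\|f_b\|_{H^{-a}}$ is $O(b^{a+1/2})$ for $a<3/2$ and $O(b^2)$ for $a>3/2$. This proves (i) for $a>1/2$. For (ii), let $\rho$ be supported near $\sigma_0$. Then (F2) applies to $b^{-2}f_b$ and gives $\|A(x_b-x^\dagger)\|\le Cb^2$.

For $a<1/2$, take $x=(1-c\delta)x^\dagger$.

For $a=1/2$, use $f_b=-\frac12\operatorname{sgn}(s)\min\{1,b/|s|\}\chi(s)$ instead. The new edge profile is monotone and has an even derivative, so $\Psi$ increases by at most $C\int|sf_b|\,ds\le Cb$. We compensate by the factor $1-C'b$. Now $\|f_b\|_{L_1}\ge cb|\log b|$. The Fourier transform is bounded by $C\min\{b,|\lambda|^{-1}\}$, so $\|f_b\|_{H^{-1/2}}\le Cb\sqrt{|\log b|}$. The claim follows. □

If a piece of the edge is visible in no direction, then no method has a Hölder rate for generic edges. The proof adapts the entropy argument of Mandache [20] and of Di Cristo and Rondi [7]; see also [19].

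Let $B\subset\Omega$ be an open ball meeting exactly one component of $K$, with unit jump $e$. Let $K_0\subset K\cap B$ be a closed geodesic ball. For small $r_0>0$, let $\mathcal H$ be the set of $h\in C^\infty(K)$ with support in $K_0$ and $\|h\|_\infty<r_0$. This is a Baire space in the $C^\infty$ topology. Let $x_h$ arise from $x^\dagger$ by moving the edge to $s=h(\sigma)$.

**Proposition 6** *Suppose that $\|A(ef)\|\le C_k\|f\|_{H^{-k}}$ for all $k$ and all scalar $f\in L_2(B)$. Let $\mathcal R_\delta:Y\to L_1$ be arbitrary maps. Then only for a meager set of $h\in\mathcal H$ are there $C,\gamma>0$ such that*

$$\|\mathcal R_\delta(y)-x_h\|_{L_1}\le C\delta^\gamma\quad\text{whenever }\|y-Ax_h\|\le\delta\le1.$$

*Proof.* Let $\mathcal H_N$ be the set where this holds with $C=N$ and $\gamma=1/N$. Using the same data for two images gives

$$\|x_h-x_{h'}\|_{L_1}\le C\|A(x_h-x_{h'})\|^{1/N}$$

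on $\mathcal H_N$, and by continuity on its closure.

Suppose that the closure has an interior point. For some $\ell$, it then contains all smooth perturbations of this point that are supported in $K_0$ and small in $C^\ell$. Add or omit disjoint bumps of width $b$ and height $cb^\ell$. This produces at least $2^{c/b}$ images with mutual $L_1$ distances at least $cb^{\ell+d-1}$. In $H^{-k}$ their distances are then at least $\epsilon=c_kb^{N(\ell+d-1)}$.

On the other hand, truncation of Fourier series shows that a bounded subset of $X$ contains at most $\exp(C\epsilon^{-d/k}|\log\epsilon|)$ points that are $\epsilon$-separated in $H^{-k}$. For $k>dN(\ell+d-1)$ and $b\to0$ this is a contradiction. Hence each $\mathcal H_N$ is nowhere dense. □

In the first example of Section 2.2, Proposition 6 applies to any nonconstant color channel that is reconstructed from its own blurred data. The coupled method, in contrast, has the rate $O(\delta)$ for every $x_h$, as we show next.

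## 5 Convergence Rates for A-Priori Parameter Rules

Let $T:\mathcal D(T)\subset X\to Y$ with $T(x^\dagger)=y$. We link $T$ to $A$ by

$$\|A(x-x^\dagger)\|\le L\|T(x)-T(x^\dagger)\|+L'\|x-x^\dagger\|_{L_1}^2,\qquad x\in\mathcal D(T).\tag{5.1}$$

No smallness of $L$ or $L'$ is required. The case $L'=0$ covers linear data followed by a distortion with Lipschitz inverse. The case $L'>0$ covers $A=T'(x^\dagger)$ with a Taylor remainder that is quadratic in $L_1$.

**Theorem 7** *Let the assumptions of Theorem 4 and (5.1) hold. Let $c\delta\le\alpha\le C\delta$, and let $x^\delta\in\mathcal D(T)$ satisfy $J_\alpha(x^\delta)\le J_\alpha(x^\dagger)$, as every minimizer does.*

*(i) If $L'=0$, then $\|x^\delta-x^\dagger\|_{L_1}$ is $O(\delta^{1/2})$ under (V1) and $O(\omega_a(\delta))$ under (V2).*

*(ii) If $L'>0$, (V2) holds, $a<3/2$ and $x^\delta\to x^\dagger$ in $L_1$, then $\|x^\delta-x^\dagger\|_{L_1}=O(\omega_a(\delta))$.*

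*Proof.* With $R=\|T(x^\delta)-y^\delta\|$ we have $R^2+2\alpha\Delta\Psi\le\delta^2$. In particular $R\to0$ and $\Delta\Psi\le C\delta$. By (5.1),

$$0\le\tau\le\Delta\Psi+C(R+\delta)+C_0L'\|u\|_{L_1}^2.$$

In case (ii) it follows that $\tau\to0$. Since $\omega_a(\tau)^2=o(\tau)$ for $a<3/2$, the last term is eventually at most $\tau/2$. In both cases, therefore,

$$\frac\tau2\le\frac{\delta^2-R^2}{2\alpha}+C(R+\delta)\le C\delta,$$

and Theorem 4 applies. □

The convergence assumed in (ii) follows from the usual compactness argument, see [23, Theorem 16]. For this it suffices that $T$ is continuous, $\mathcal D(T)$ is closed in $X$ and bounded in $L_\infty$, and $x^\dagger$ is the only solution.

## 6 Application to Color Image Inpainting

Real pictures have corners and junctions, so we now drop the assumption of disjoint smooth edges. Let $d=2$, $n\ge2$ and $|\eta|=1$. We split $x=x_g\eta+x_c$ into the gray level $x_g=\eta\cdot x$ and the chroma $x_c\in\eta^\perp$. For a weight $M\ge1$ put

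$$\Psi_M(x)=\Psi(Mx_g\eta+x_c),\qquad\Delta\Psi_M=\Psi_M(x)-\Psi_M(x^\dagger).$$

Thus $\Psi_1=\Psi$.

Throughout this section, the edge set $K$ and $\partial\Omega$ consist of finitely many smooth closed curves and compact embedded arcs. These meet only at end points, which they leave in pairwise different directions. The components $\Omega_i$ of $\Omega\setminus K$, called regions, are Lipschitz domains. The image $x^\dagger$ is constant on each region, and *its gray level jumps across every edge*.

Let $V$ be the set of end points of arcs of $K$, called vertices. We now write $r=\operatorname{dist}(\cdot,V)$, with $r=1$ if $V=\emptyset$, and

$$\|v\|_*=\|v\|+\int_\Omega\frac{|v|}{r}\,dt.$$

### 6.1 The Angle Condition

To an edge with normal $\nu$ we assign the chromatic part of its unit jump,

$$\theta=\frac{[x_c^\dagger]}{\big(M^2[x_g^\dagger]^2+|[x_c^\dagger]|^2\big)^{1/2}},\qquad|\theta|<1.$$

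On $\partial\Omega$ we put $\theta=0$. On the open unit ball of $\eta^\perp$ consider the distance

$$d_*(\theta,\theta')=\inf\Big\{\int\frac{|\psi'|}{\sqrt{1-|\psi|^2}}:\ \psi\text{ a path from }\theta\text{ to }\theta'\Big\}.$$

At a vertex, orient the normals of all incident arcs counterclockwise, including arcs of $\partial\Omega$.

**(A)** Each sector of $\Omega$ between two consecutive arcs at a vertex satisfies $d_*(\theta,\theta')<\beta$. Here $\beta$ is its opening angle, and $\theta,\theta'$ belong to the two arcs.

For $n=2$ this reads $|\arcsin\theta-\arcsin\theta'|<\beta$, which has the form of the Concus–Finn condition for a liquid in a wedge [3]. At a corner of angle $\beta<\pi$ between two colors, it then becomes

$$|[x_c^\dagger]|<M\,|[x_g^\dagger]|\tan(\beta/2).$$

As in [12], we argue by calibrations. We first construct their chromatic part.

**Lemma 8** *Under (A) there is a smooth field $Z^0:\overline\Omega\setminus V\to\eta^\perp\otimes\mathbb R^2$ with*

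$$\sup|Z^0|<1,\qquad Z^0=\theta\otimes\nu\ \text{ on }K\cup\partial\Omega,\qquad|\nabla Z^0|\le C/r,\qquad\operatorname{div}Z^0\in L_\infty.$$

*For large $M$, condition (A) holds, and one can achieve $|Z^0|+|\operatorname{div}Z^0|\le C/M$ with $C$ independent of $M$.*

*Proof.* Use polar coordinates $(r,\phi)$ at a vertex. Let the incident arcs have directions $\phi_k$ and vectors $\theta_k$. Traverse the paths provided by (A) with speed less than one in the metric $d_*$. This gives a smooth periodic function $\psi(\phi)$ with

$$|\psi|^2+|\psi'|^2<1,\qquad\psi=\theta_k\text{ near }\phi_k.$$

On a sector outside $\Omega$ we take $\psi=0$.

Let $(a_k,s_k)$ be the arclength and signed distance coordinates of a smooth extension of the $k$-th arc, centered at the vertex. Put $r_k=(a_k^2+s_k^2)^{1/2}$. These coordinates agree with a rotation to first order. Hence $r_k-r=O(r^2)$, $\nabla(r_k-r)=O(r)$ and $\nabla^2r_k=O(1/r)$.

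Take cutoffs $0\le\chi_k(\phi)\le1$, supported in disjoint small intervals and equal to one near $\phi_k$. Define

$$\tilde r=r+\sum_k\chi_k(\phi)(r_k-r),\qquad Z^0=\nabla^\perp\big(\tilde r\,\psi(\phi)\big),$$

where $\nabla^\perp$ is the gradient rotated by $\pi/2$. This field is divergence free, $|Z^0|^2=|\psi|^2+|\psi'|^2+O(r)$, and $|\nabla Z^0|\le C/r$. Near the $k$-th arc we have $\tilde r\psi=r_k\theta_k$, and on the arc $\nabla r_k$ is the unit tangent. So $Z^0=\theta_k\otimes\nu$ there, and all requirements hold in a small disc.

In thin tubes around the remaining parts of $K$ use $\theta\otimes\nabla s$, with $s$ the signed distance. Off $K$ use zero. Gluing by a smooth partition of unity preserves the four properties.

For large $M$ we have $|\theta_k|\le C/M$, and we may take $\psi=\sum_k\chi_k\theta_k$, which also verifies (A). The construction is then linear in the $\theta_k$, and the last claim follows. □

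### 6.2 Stability

The chromatic field has norm less than one and can therefore be perturbed. The gray component completes each perturbation to a calibration, and the cost of doing so involves only the gray error.

The perturbations come from a theorem of Bourgain and Brezis [1, Theorem 3′]. On a bounded connected Lipschitz domain $\mathcal O\subset\mathbb R^2$, every $w\in L_2$ with mean zero equals $\operatorname{div}F$ for some $F\in C(\overline{\mathcal O})\cap H_0^1(\mathcal O)$ with $\|F\|_\infty+\|\nabla F\|\le C\|w\|$.

Let $\Pi$ be the orthogonal projection onto the functions that are constant on each region, and let $\Omega^\rho=\{t\in\Omega:\operatorname{dist}(t,K)>\rho\}$.

**Lemma 9** *Let $Z^0$ be as in Lemma 8 and $\varepsilon=(1-\sup|Z^0|)/3$. There is $c_0\in(0,1]$, depending only on the regions, such that for each $\rho>0$ and all $x\in BV(\Omega;\mathbb R^n)$,*

$$c_0\varepsilon\|u_c-\Pi u_c\|+\varepsilon|Du_c|(\Omega^\rho)\le\Delta\Psi_M+\langle\operatorname{div}Z^0,u_c\rangle+C_{\rho,M}\|u_g\|_*.\tag{6.1}$$

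*Proof.* We may assume $\|u_g\|_*<\infty$. There is a smooth vector field $N$ on $\overline\Omega\setminus V$ with

$$|N|\le1,\qquad|\nabla N|\le C_\rho/r,\qquad N=\operatorname{sgn}[x_g^\dagger]\,\nu\ \text{ on }K,\qquad N=0\ \text{ on }\partial\Omega\cup\Omega^\rho.$$

Indeed, near a vertex take the sum of $\chi_k(\phi)\operatorname{sgn}[x_g^\dagger]\nabla s_k$ over the arcs of $K$. Then glue as before and multiply by a cutoff.

Apply the theorem of Bourgain and Brezis to each component in each region. We obtain a continuous $\eta^\perp\otimes\mathbb R^2$-valued field $F$, vanishing on $K\cup\partial\Omega$, with

$$\|F\|_\infty+\|\nabla F\|\le1,\qquad-\langle\operatorname{div}F,u_c\rangle=c_0\|u_c-\Pi u_c\|.$$

Let $F'\in C_c^\infty(\Omega^\rho;\eta^\perp\otimes\mathbb R^2)$ with $|F'|\le1$, and put

$$Z_c=Z^0+\varepsilon(F+F'),\qquad z=\sqrt{1-|Z_c|^2}\;N,\qquad Z=\eta\otimes z+Z_c.$$

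Then $|Z_c|\le1-\varepsilon$ and $|Z|\le1$. On $K$, the field $Z$ is the unit jump of $Mx_g^\dagger\eta+x_c^\dagger$ tensored with $\nu$. Hence

$$\Delta\Psi_M\ge\int_\Omega Z:D(Mu_g\eta+u_c)=-M\langle\operatorname{div}z,u_g\rangle-\langle\operatorname{div}Z_c,u_c\rangle.$$

To justify the integration by parts, cut $Z$ off in discs of radius $b$ around $V$. The resulting field lies in $C_0(\Omega)\cap H_0^1(\Omega)$, where test functions are dense. The gradient of the cutoff is bounded in $L_2$ and has shrinking support, and $|Du|$ does not charge points. So we may let $b\to0$.

Since $N=0$ on $\Omega^\rho$, the field $z$ does not depend on $F'$, and $|\operatorname{div}z|\le C_{\rho,M}(|\nabla F|+1/r)$. Thus $|\langle\operatorname{div}z,u_g\rangle|\le C_{\rho,M}\|u_g\|_*$. Taking the supremum over $F'$ gives (6.1). □

**Theorem 10** *Let $x^\dagger$ be as described at the beginning of Section 6, and let $A:X\to Y$ be bounded and linear. Assume one of the following.*

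*(a) Condition (A) holds, and $A$ is injective on $L_2(\Omega;\eta^\perp)$.*

*(b) Condition (A) holds, and $A$ is the restriction to a measurable set $D$. Every square $Q\subset\Omega$ of a grid of width $h$ satisfies $|D\cap Q|\ge\kappa|Q|$, where $0<\kappa\le1$ and $h/\sqrt\kappa\le h_0(x^\dagger,M)$.*

*(c) $A$ is injective on the $\eta^\perp$-valued functions that are constant on each region, and $M\ge M_0(x^\dagger,A)$.*

*Then there are $C,C_0$ such that, for all $x\in BV(\Omega;\mathbb R^n)$,*

$$\|x-x^\dagger\|\le C\Big(\Psi_M(x)-\Psi_M(x^\dagger)+C_0\|A(x-x^\dagger)\|+C_0\|x_g-x_g^\dagger\|_*\Big).\tag{6.2}$$

*Proof.* It suffices to estimate $\|u_c\|$, and we may use $\|Au_c\|\le\|Au\|+C\|u_g\|$. Put $w_0=\operatorname{div}Z^0$, and let $w_1,\dots,w_m$ be an orthonormal basis of the $\eta^\perp$-valued functions that are constant on each region. By (6.1),

$$c_0\varepsilon\|u_c\|+\varepsilon|Du_c|(\Omega^\rho)\le\Delta\Psi_M+\sum_{i=0}^m|\langle w_i,u_c\rangle|+C_{\rho,M}\|u_g\|_*.\tag{6.3}$$

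(a) The adjoint of the restriction of $A$ to $L_2(\Omega;\eta^\perp)$ has dense range. Hence there are $y_i\in Y$, independent of $x$, with

$$|\langle w_i,u_c\rangle|\le|\langle y_i,Au_c\rangle|+\frac{c_0\varepsilon}{2m+2}\|u_c\|.$$

Insert this in (6.3) and absorb.

(b) The sum in (6.3) is at most $C\|u_c\|_{L_1}$, with $C$ independent of $\rho$. On a grid square $Q$, let $\bar u$ be the mean of $u_c$. The Sobolev–Poincaré inequality gives $\|u_c-\bar u\|_{L_2(Q)}\le C|Du_c|(Q)$, and so

$$\sqrt\kappa\,h\,|\bar u|\le\|u_c\|_{L_2(D\cap Q)}+C|Du_c|(Q).$$

For $h\le\rho$, the squares contained in $\Omega^\rho$ cover $\Omega$ up to a set of area $C\rho$. Summation yields

$$\|u_c\|_{L_1}\le C\sqrt\rho\,\|u_c\|+\frac{Ch}{\sqrt\kappa}|Du_c|(\Omega^\rho)+\frac C{\sqrt\kappa}\|Au_c\|.$$

Choose first $\rho$ and then $h_0\le\rho$ so small that the first two terms are absorbed in (6.3).

(c) Since $\Pi$ has finite rank, $\|\Pi u_c\|\le C\|A\Pi u_c\|$. Therefore

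$$\|u_c\|\le C\big(\|u_c-\Pi u_c\|+\|Au_c\|\big),$$

with $C$ independent of $M$. For large $M$, Lemma 8 gives $\varepsilon\ge1/4$ and $|\langle w_0,u_c\rangle|\le CM^{-1}\|u_c\|$. This term is then absorbed in (6.1). □

In case (a), the proof uses only the $m+1$ color measurements $\langle y_i,A\,\cdot\rangle$. In case (c), one fragment of positive area in each region is enough, and it need not touch an edge. No method can do without such a fragment, since the chroma of a region that contains none does not affect the data.

### 6.3 Necessity of the Angle Condition

Apart from the case of equality, which we leave open, condition (A) cannot be weakened.

**Theorem 11** *Suppose that $d_*(\theta,\theta')>\beta$ for some sector. For each integer $k\ge1$ and all small $b>0$ there is an image $x_b$ with the same gray level as $x^\dagger$, equal to $x^\dagger$ outside a disc of radius $Cb$ around the vertex, such that*

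$$\Psi_M(x_b)<\Psi_M(x^\dagger),\qquad\|x_b-x^\dagger\|_{L_1}\ge cb^2,\qquad\|x_b-x^\dagger\|_{H^{-k-2}}\le Cb^{k+2}.$$

*The constants may depend on $k$.*

Consequently, if $A$ is bounded in every $H^{-k}$ norm, no Hölder stability estimate holds at $x^\dagger$ on $\{\Psi_M\le\Psi_M(x^\dagger)\}$, even with exact gray levels. If $A$ is the restriction to a set that stays away from the vertex, then $x^\dagger$ is not a $\Psi_M$-minimizing solution.

*Proof.* Place the vertex at the origin, with tangent sector $S=\{0<\phi<\beta\}$. Let $\theta$ belong to $\phi=0$ and $\theta'$ to $\phi=\beta$. We claim that there is a smooth $p:[0,\beta]\to\eta^\perp$ with

$$\gamma:=\int_0^\beta\sqrt{|p|^2+|p'|^2}\,d\phi+\theta\cdot p(0)-\theta'\cdot p(\beta)<0.$$

Otherwise the Hahn–Banach theorem gives $\psi_1,\psi\in L_\infty$ with $|\psi_1|^2+|\psi|^2\le1$ and

$$\int_0^\beta(\psi_1\cdot p+\psi\cdot p')\,d\phi=\theta'\cdot p(\beta)-\theta\cdot p(0)\quad\text{for all }p.$$

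Thus $\psi'=\psi_1$, $\psi(0)=\theta$ and $\psi(\beta)=\theta'$. For $0<\lambda<1$, the path $\lambda\psi$ has $d_*$-length at most $\beta$. Letting $\lambda\to1$ gives $d_*(\theta,\theta')\le\beta$, a contradiction.

Extend $p$ smoothly to the circle and put $\varphi=\chi_R(r)p(\phi)/r$. Here $\chi_R$ is a cutoff that equals one on $[1,R]$, is supported in $[1/2,2R]$ and satisfies $|\chi_R'|\le C/r$. Then

$$\Lambda:=\int_S|\nabla\varphi|+\int_{\phi=0}\theta\cdot\varphi\,dr-\int_{\phi=\beta}\theta'\cdot\varphi\,dr=\gamma\log R+O(1).$$

Fix $R$ so that $\Lambda<0$.

Let $S_b$ be the curved sector magnified by $1/b$, and let $v_b=\varphi\mathbf 1_{S_b}$. Choose $q\in C_c^\infty(S)$ with integral one and vanishing moments of orders $1,\dots,k-1$. Put $q_L=L^{-2}q(\cdot/L)$ and, for $\lambda>0$,

$$x_b(t)=x^\dagger(t)+\lambda\,(v_b-q_L*v_b)(t/b).$$

For $L$ large and then $b$ small, the support of $q_L*v_b$ lies in $S_b$ and is disjoint from that of $v_b$. This gives the lower $L_1$ bound. All moments of $v_b-q_L*v_b$ of order less than $k$ vanish. Taylor's formula and $H^{k+2}\subset C^k$ give the $H^{-k-2}$ bound.

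The jumps across the two arcs change by $\lambda\varphi$ and $-\lambda\varphi$. Their weighted norms thus increase by at most $\lambda\theta\cdot\varphi+C\lambda^2|\varphi|^2$ and $-\lambda\theta'\cdot\varphi+C\lambda^2|\varphi|^2$, respectively. An arc of $\partial\Omega$ contributes nothing, in accordance with $\theta=0$. Since $\|\nabla(q_L*v_b)\|_{L_1}\le C/L$, we obtain, as $b\to0$,

$$\Psi_M(x_b)-\Psi_M(x^\dagger)\le b\lambda\big(\Lambda+C/L+C\lambda+o(1)\big).$$

This is negative for fixed large $L$ and small $\lambda$. □

### 6.4 Rates for the Inpainting Functional

We now use the data model of [13, 23], in which the gray level is distorted by a nonlinear function $f$. Consider

$$J_\alpha(x)=\|f(x_g)-v^\delta\|^2+\|T(x)-y^\delta\|^2+2\alpha\Psi_M(x)\tag{6.4}$$

on the images whose gray values lie in a fixed compact interval $\mathcal I$ containing those of $x^\dagger$. For inpainting, $T$ is the restriction to the set $D$ of fragments. We assume

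$$\|v^\delta-f(x_g^\dagger)\|^2+\|y^\delta-T(x^\dagger)\|^2\le\delta^2.$$

We also assume that $f$ is continuous, and that $|f(s)-f(s')|\ge c|s-s'|$ for all $s\in\mathcal I$ and all gray values $s'$ of $x^\dagger$. The function $f(s)=(1-\cos\pi s)/2$ used in [23] has this property on $[0,1]$ if those gray values lie in $(0,1)$.

**Corollary 12** *Let $x^\dagger$, $A$ and $M$ be as in Theorem 10. Put $\ell=\sqrt{\log(1/\delta)}$ if $V\ne\emptyset$ and $\ell=1$ otherwise, and let $\alpha=\delta/\ell$. Then*

$$\|x^\delta-x^\dagger\|_{L_2}=O(\delta\,\ell)$$

*for admissible images $x^\delta$ in each of the following cases.*

*(i) $T=A$ and $J_\alpha(x^\delta)\le J_\alpha(x^\dagger)$.*

*(ii) $T$ has the Fréchet derivative $A$ at $x^\dagger$, $J_\alpha(x^\delta)\le J_\alpha(x^\dagger)$, and $x^\delta\to x^\dagger$ in $X$.*

*(iii) $T=A$, $f\in C^1$ with $f'>0$ on $\mathcal I$, and $x^\delta$ is any critical point of (6.4), i.e. its derivatives in all admissible directions are nonnegative.*

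*Proof.* Put $R=\|u_g\|+\|T(x^\delta)-T(x^\dagger)\|$. In all cases

$$cR^2+\alpha\Delta\Psi_M\le C\delta^2.\tag{6.5}$$

In (i) and (ii) this follows from $J_\alpha(x^\delta)\le J_\alpha(x^\dagger)$. In (iii), differentiate in the direction $-u$ and use the convexity of $\Psi_M$ to get

$$\langle f(x_g^\delta)-v^\delta,f'(x_g^\delta)u_g\rangle+\langle Ax^\delta-y^\delta,Au\rangle+\alpha\Delta\Psi_M\le0.$$

The first two terms are at least $cR^2-C\delta R$, which gives (6.5).

Since $u_g$ is bounded, splitting the integral in $\|u_g\|_*$ at $r=\delta$ gives $\|u_g\|_*\le C(\delta+\ell\|u_g\|)$. Further, $\|Au\|\le R$ in (i) and (iii). In (ii) we have $\|Au\|\le R+o(\|u\|)$, and the last term can be absorbed in (6.2). Hence

$$\|u\|\le C\Big(\frac{C\delta^2-cR^2}{\alpha}+C\ell(R+\delta)\Big)\le C\delta\ell.\qquad□$$

Case (iii) is of interest because iterations such as that of [23] are only known to reach critical points.

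Finally, it is essential here that the joint sparsity is imposed on the gradient. Let $\{\phi_\lambda\}$ be a frame of continuous functions such that, for each $b>0$, only finitely many supports have diameter larger than $b$. Continuous compactly supported wavelets are an example. Write $x=\sum_\lambda\mathbf g_\lambda\phi_\lambda$ with $\mathbf g_\lambda\in\mathbb R^n$.

**Proposition 13** *In (6.4), let $T$ be the restriction to $D$, and replace $\Psi_M$ by $\sum_\lambda w_\lambda\|\mathbf g_\lambda\|_2$ with weights $w_\lambda>0$. Suppose that $x_c^\dagger$ jumps at an edge point outside $\overline D$. Then there is $c>0$ such that $\|x-x^\dagger\|\ge c$ for every minimizer, all data and all $\alpha>0$.*

*Proof.* Suppose that $\phi_\lambda$ vanishes on $D$. Replacing $\mathbf g_\lambda$ by $(\eta\cdot\mathbf g_\lambda)\eta$ changes neither the gray level nor the data terms. It lowers the penalty unless $\mathbf g_\lambda$ is parallel to $\eta$. So the chroma of a minimizer involves only frame elements whose supports meet $D$.

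Let $B$ be a disc around the edge point at positive distance from $D$. Only finitely many supports meet both $B$ and $D$. On $B$, the chroma of every minimizer therefore lies in one fixed finite dimensional space of continuous functions. The discontinuous function $x_c^\dagger$ has positive $L_2(B)$ distance from this space. □

With one fragment in the interior of each region, the wavelet model thus does not converge to such an image, whereas (6.4) with large $M$ converges at the rate $\delta\sqrt{\log(1/\delta)}$.

## References

[1] J. Bourgain and H. Brezis. On the equation div Y = f and application to control of phases. *J. Amer. Math. Soc.*, 16:393–426, 2003.

[2] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20:1411–1421, 2004.

[3] P. Concus and R. Finn. Capillary wedges revisited. *SIAM J. Math. Anal.*, 27:56–69, 1996.

[4] B. Crestel, G. Stadler, and O. Ghattas. A comparative study of structural similarity and regularization for joint inverse problems governed by PDEs. arXiv:1808.05441, 2018.

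[5] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

[6] Y. De Castro, V. Duval, and R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709, 2023.

[7] M. Di Cristo and L. Rondi. Examples of exponential instability for inverse inclusion and scattering problems. *Inverse Problems*, 19:685–701, 2003.

[8] M. J. Ehrhardt. Multi-modality imaging with structure-promoting regularisers. arXiv:2007.11689, 2020.

[9] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory*, 56:505–519, 2010.

[10] J. Fischer, S. Hensel, T. Laux, and T. M. Simon. The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions. arXiv:2003.05478, 2020.

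[11] J. Flemming and D. Gerth. Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. *J. Inverse Ill-Posed Probl.*, 26:85–94, 2018.

[12] I. Fonseca, G. Leoni, F. Maggi, and M. Morini. Exact reconstruction of damaged color images using a total variation model. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 27:1291–1331, 2010.

[13] M. Fornasier and R. March. Restoration of color images by vector valued BV functions and variational calculus. *SIAM J. Appl. Math.*, 68:437–460, 2007.

[14] M. Fornasier and H. Rauhut. Recovery algorithms for vector-valued data with joint sparsity constraints. *SIAM J. Numer. Anal.*, 46:577–613, 2008.

[15] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23:987–1010, 2007.

[16] M. Holler, R. Huber, and F. Knoll. Coupled regularization with multiple data discrepancies. *Inverse Problems*, 34:084003, 2018.

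[17] M. Holler and B. Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757, 2022.

[18] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, Berlin, 1985.

[19] H. Koch, A. Rüland, and M. Salo. On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, 2021.

[20] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17:1435–1444, 2001.

[21] E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.*, 24:1215–1225, 1993.

[22] M. E. Taylor. *Partial Differential Equations II*. Springer, New York, 1996.

[23] G. Teschke and R. Ramlau. An iterative algorithm for nonlinear inverse problems with joint sparsity constraints in vector-valued regimes and an application to color image inpainting. *Inverse Problems*, 23:1851–1870, 2007.

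[24] J. W. Webber, E. T. Quinto, and E. L. Miller. A joint reconstruction and lambda tomography regularization technique for energy-resolved X-ray imaging. *Inverse Problems*, 36:074002, 2020.
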